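# When Does a Longer Horizon Help? Detailed Balance and a One-Bit Threshold for Value-Based MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when a longer horizon is guaranteed to lower the closed-loop cost of a path integral Model Predictive Control (MPC) actor whose terminal cost is an inexact critic. For fully actuated diffusions on a torus of dimension at least two, we prove that the guarantee holds for every critic if and only if the drift is a gradient. We then determine whether it survives small perturbations of the drift. In dimension two there is a sharp threshold. The guarantee survives if the oscillation of the critic's error is bounded by a constant below $\lambda\log 2$, where $\lambda$ is the noise level. For any bound above $\lambda\log 2$, it fails for every non-gradient drift and every running cost. In higher dimensions the threshold lies between $\lambda\log(5/4)$ and $\lambda\log 2$.

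## 1 Introduction

A learned value function lets a predictive controller plan over a short horizon, and planning in turn compensates for errors in the value function. The horizon is therefore usually treated as a trade between computation and performance.

Farshidian, Hoeller and Hutter [1] study this interaction for path integral control. Building on [2], they bound the reverse Kullback–Leibler (KL) divergence between the actor's trajectories and the optimal ones by $2L\gamma^H/(\lambda(1-\gamma^H))$. Here $L$ is the uniform error of the critic, $H$ the horizon and $\gamma$ the discount factor. The bound decreases with $H$, but this does not tell us whether the divergence itself decreases. In general control problems, more lookahead can give a worse controller [3, 4].

In this work, we ask for which path integral systems and critics the divergence is monotone in the horizon. We consider long-run average cost, for which the divergence per unit time is proportional to the actor's excess cost.

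The answer has two parts. Monotonicity for all critics is equivalent to detailed balance of the uncontrolled system. Close to detailed balance, the answer depends on the accuracy of the critic. In the plane, the critical accuracy is one bit: the critic must know the relative desirability of any two states to within a factor of two. No bound on its derivatives is needed.

## 2 Problem Formulation

The state lies in $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, with $d\ge2$, and follows

$$dx=(f(x)+u)\,dt+\sqrt\lambda\,dW .$$

The agent minimizes the long-run average of $q(x)+\frac12|u|^2$. The drift $f$ and the cost $q$ are smooth. The optimal average cost $J^*$ and the relative value function $V^*$ satisfy

$$J^*=\tfrac\lambda2\Delta V^*+f\cdot\nabla V^*-\tfrac12|\nabla V^*|^2+q. \tag{1}$$

A *critic* is any smooth function $\hat V$ on $\mathbb T$. At each instant, the actor solves the stochastic problem with horizon $H$ and terminal cost $\hat V$, and applies the initial control. Its feedback is $\pi_H=-\nabla V_H$, where

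$$\partial_HV_H=\tfrac\lambda2\Delta V_H+f\cdot\nabla V_H-\tfrac12|\nabla V_H|^2+q,\qquad V_0=\hat V. \tag{2}$$

This is the average-cost counterpart of the actor analyzed in [1, Section 5.1].

Let $\mu_H$ be the stationary density under $\pi_H$. The *regret* of the actor is

$$R(H)=\int\big(q+\tfrac12|\pi_H|^2\big)\,d\mu_H-J^*.$$

We measure the critic's error by $\operatorname{osc}(\hat V-V^*)$, where $\operatorname{osc}=\max-\min$.

Multiplying time by $\lambda$, dividing $f,u,V$ by $\lambda$, and dividing $q$ by $\lambda^2$ reduces the problem to $\lambda=1$. We assume this from now on, so errors are measured in units of $\lambda$.

## 3 Preliminaries

**Path Integral Transform.** Let $b=f-\nabla V^*$ and $A=\frac12\Delta+b\cdot\nabla$ be the optimal drift and generator. The logarithmic transform [5] makes (2) linear:

$$h_H:=e^{V^*+HJ^*-V_H},\qquad \partial_Hh_H=Ah_H. \tag{3}$$

The closed-loop generator is $A_H=A+\nabla\log h_H\cdot\nabla$. By (1),
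$$q+\tfrac12|\pi_H|^2+A_HV^*-J^*=\tfrac12|\nabla\log h_H|^2.$$
Integrating against $\mu_H$ gives

$$R(H)=\tfrac12\int|\nabla\log h_H|^2\,d\mu_H. \tag{4}$$

By Girsanov's theorem, this is the growth rate of $\mathrm{KL}(p^{\pi_H}\Vert p^*)$ with the length of the trajectory.

**Detailed Balance.** The uncontrolled system satisfies detailed balance exactly when $f$ is the gradient of a function on $\mathbb T$. We measure the distance from this case by
$$\delta(f)=\inf_{U\in C^\infty(\mathbb T)}\|f-\nabla U\|_\infty .$$

**Gradient Integrability.** Let $\Pi$ be the Helmholtz projection onto gradient fields in $\mathbb R^d$. Let $N_d$ be the norm of $2\Pi-I$ on $L^4(\mathbb R^d;\mathbb R^d)$, and set

$$K_d=\frac{N_d+1}{N_d-1}.$$

In the plane, $2\Pi-I$ is the Beurling–Ahlfors transform followed by complex conjugation. That transform has $L^p$ norm $p-1$ for $p\ge2$ [6], so $N_2=3$ and $K_2=2$. In every dimension, the bound $(3-2/d)(p-1)$ for the transform on one-forms [7] gives $N_d\le9$, so $K_d\ge5/4$.

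## 4 The Horizon Derivative

Fix $H$ and write $\mu=\mu_H$. We split the closed-loop generator into a symmetric part and a transport part:

$$A_H=S+v\cdot\nabla,\qquad S=\frac1{2\mu}\operatorname{div}(\mu\nabla\,\cdot\,),\qquad v=f-\nabla V_H-\tfrac12\nabla\log\mu .$$

The field $\mu v$ is the stationary probability current, so $\operatorname{div}(\mu v)=0$. Let $r=\partial_HV_H-J^*$ be the Bellman residual of $V_H$.

**Proposition 1.** *We have $R(H)=\int r\,d\mu$. If $w$ solves $A_Hw=R(H)-r$, then*

$$R'(H)=-2\int (Sw)^2\,d\mu-2\int (v\cdot\nabla w)\,Sw\,d\mu. \tag{5}$$

*Proof.* See Appendix A.1. ∎

The first term is never positive. A longer horizon can therefore hurt only through the stationary current.

## 5 Monotonicity Properties

We first treat systems with no current, and then ask how much critic error can be tolerated when a current is present.

### 5.1 Role of the Drift

**Theorem 1.** *Suppose that $f$ is a gradient. For every running cost and every critic,*
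$$R'(H)=-2\operatorname{Var}_{\mu_H}(r)\le0 .$$
*Moreover, with $L=\frac12\operatorname{osc}(\hat V-V^*)$,*
$$\int_0^\infty R(H)\,dH\le\log\cosh L,\qquad R(H)\le\frac{L^2}{2H}.$$

*Proof.* See Appendix A.1. ∎

Under detailed balance, more planning never hurts, however poor the critic is. The regret bound is quadratic in the critic's error and does not depend on the system.

### 5.2 Role of the Critic Error

Critics of bounded error can vary on arbitrarily fine scales, so a continuity argument cannot extend Theorem 1 to nearby drifts. The next two theorems are our main results.

**Theorem 2.** *Fix $1\le K<K_d$ and $C_0,H_0>0$. There is $\varepsilon=\varepsilon(d,K,C_0,H_0)>0$ such that the following hold whenever $\|f\|_\infty,\|q\|_\infty\le C_0$ and $\delta(f)<\varepsilon$.*

*(a) For every critic with $\operatorname{osc}(\hat V-V^*)\le\log K$, the regret is nonincreasing on $[0,\infty)$.*

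*(b) For every critic, the regret is nonincreasing on $[H_0,\infty)$.*

*Proof.* See Appendix A.3. ∎

**Theorem 3.** *Suppose that $f$ is not a gradient. For every running cost and every $K>2$, there are a critic with $\operatorname{osc}(\hat V-V^*)<\log K$ and horizons $0<H_1<H_2$ such that $R(H_1)<R(H_2)$.*

*Proof.* See Appendix A.5. ∎

**Corollary.** *For any fixed running cost, the regret is nonincreasing for all critics if and only if $f$ is a gradient. The critical error oscillation for stability of this guarantee under small perturbations of $f$ equals $\log2$ when $d=2$. It lies in $[\log(5/4),\log2]$ for every $d\ge2$.*

The authors of [6] announce that their method extends to forms in higher dimensions. In every dimension where $N_d=3$, our two theorems give the exact threshold $\log2$. We do not rely on that extension.

The critic in Theorem 3 works as follows. Its error has ripples on a patch $P$, where the actor wastes effort, and faster ripples on a set $E$ of small volume $\theta$. Planning smooths the faster ripples first. This changes how the current passes through $E$, and can move probability onto $P$.

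With suitably balanced frequencies, the direct saving from planning has relative size $\sqrt\theta$. The loss has relative size $G^2\theta$, where $G$ is the magnitude on $E$ of the current and of an adjoint field. Planning therefore hurts if $G^4\theta$ is large, which requires an $L^4$ estimate to fail. An error of more than one bit is enough to make it fail.

## 6 Example

Theorem 2(a) needs its assumption on $\delta(f)$, even for very accurate critics. Take $d=2$, $q=0$ and $f=(a\sin x_2,0)$. Then $V^*=0$, and the optimal stationary density is uniform. Let $\hat V=-\log(1+\eta\psi)$ with $\psi=\cos x_1+\cos(x_1+x_2)$. By (3) and (4), with normalized volume,

$$R'(0)=\eta^2\int\nabla\psi\cdot\nabla A\psi+O(\eta^3)=\frac{a-5}{4}\,\eta^2+O(\eta^3).$$

For $a>5$ and all small $\eta\neq0$, a short lookahead is worse than acting greedily.

## 7 Related Work

The usual guarantees for lookahead with an approximate terminal cost are upper bounds that improve with the horizon [1, 2, 3]. Examples in which actual performance deteriorates appear in [3, 4]. Our results classify the systems in which this can happen, within the class of Section 2.

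For gradient drifts, the connection between average-cost control and Schrödinger ground states is well known [10]. Claeys et al. [11] use it to prove exponential convergence of the finite-horizon control. In that language, Theorem 1 is the classical decrease of the Rayleigh quotient in imaginary time, applied to the closed-loop cost. Our main contributions are its converse and the stability threshold.

The closest precedent for (5) is due to Maes, Netočný and Wynants [12]. For finite Markov chains, they show that the Donsker–Varadhan functional eventually decreases along the forward equation if the analogous quadratic form is positive at the stationary law. They note that this condition persists near detailed balance by continuity. Identity (5) concerns the horizon flow and is exact at all horizons. Theorem 3 shows that persistence can fail for diffusions.

The analytic tools come from the theory of composite media. The derivation of gradient estimates from the norm of $2\Pi-I$ follows Iwaniec and Sbordone [8]. The planar estimate we need also follows from Astala, Iwaniec and Saksman [9]. The laminates in Lemma 5 follow the construction of Milton [13], developed by Faraco [14], and Lemma 3 is classical Murat–Tartar theory [15]. We know of no earlier connection between these integrability thresholds and the performance of MPC.

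## 8 Conclusion and Future Work

We showed that a longer horizon is safe for every critic exactly under detailed balance. In the plane, this guarantee is robust up to one bit of critic error and no further.

The critics in Theorem 3 are finely structured, and the increase we prove is small and occurs at short horizons. We do not claim that trained networks typically behave this way. The endpoint $K=2$, discounted costs, and underactuated systems such as the Ballbot of [1] are not covered.

## A Proof of Theorems

Unmarked integrals and volumes on $\mathbb T$ use normalized Lebesgue measure. The positive constants $c,C$ may change from line to line.

### A.1 Proof of Proposition 1 and Theorem 1

Since $r=-Ah/h$, we have $A_H\log h=-r+\frac12|\nabla\log h|^2$. With (4), this gives $R=\int r\,d\mu$. In particular, $w$ exists.

Differentiating (2) gives $\partial_Hr=A_Hr$, which has zero $\mu$-mean. Also $\partial_HA_H=-\nabla r\cdot\nabla$. For a fixed smooth $\psi$, differentiating $\int A_H\psi\,d\mu_H=0$ therefore gives
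$$\int (A_H\psi)\,\partial_H\mu=\int\nabla r\cdot\nabla\psi\,d\mu.$$
Taking $\psi=w$, we obtain

$$R'=\int(r-R)\,\partial_H\mu=-\int\nabla r\cdot\nabla w\,d\mu=2\int(r-R)\,Sw\,d\mu=-2\int A_Hw\;Sw\,d\mu .$$

This is (5).

Now suppose that $f$ is a gradient. Then $v$ is a gradient, and testing $\operatorname{div}(\mu v)=0$ against its potential shows that $v=0$. Thus $Sw=R-r$ and $R'=-2\operatorname{Var}_\mu(r)$.

Let $m$ be the invariant density of $A$. Then $\mu_H=h_H^2m/Z(H)$ with $Z(H)=\int h_H^2m$, and
$$Z'=-\int|\nabla h_H|^2m=-2RZ.$$
The mean $\int h_Hm$ does not depend on $H$, and its square is at most $Z(H)$. Hence

$$\int_0^\infty R\,dH\le\frac12\log\frac{\int h_0^2m}{(\int h_0m)^2}.$$

Rescale $h_0$ to take values in $[e^{-L},e^L]$. Then $h_0^2\le2h_0\cosh L-1$, so the ratio is at most $\cosh^2L$. Finally, monotonicity gives $HR(H)\le\log\cosh L\le L^2/2$. ∎

### A.2 The Stationary Equation

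Fix $\Lambda\ge1$. A *medium* is a measurable symmetric matrix field $\sigma$ on $\mathbb T$ with eigenvalues in $[1/\Lambda,\Lambda]$. Define

$$Dy=\nabla y-2by,\qquad L_\sigma\omega=\operatorname{div}(\sigma\nabla\omega)+2\sigma b\cdot\nabla\omega .$$

Then $\langle L_\sigma\omega,y\rangle=-\int\sigma Dy\cdot\nabla\omega$.

**Lemma 1.** *The following hold, with $C$ and $\nu>0$ depending only on $d$, $\Lambda$ and a bound on $\|b\|_\infty$.*

*(a) There is a unique $z_\sigma\in W^{1,2}$ with $\operatorname{div}(\sigma Dz_\sigma)=0$ and $\int z_\sigma=1$. It satisfies $z_\sigma\ge1/C$ and $\|z_\sigma\|_{W^{1,2}}+\|z_\sigma\|_{C^\nu}\le C$.*

*(b) If $\psi\in W^{-1,2}$ and $\langle\psi,z_\sigma\rangle=0$, then $L_\sigma\omega=\psi$ has a unique mean-zero solution, and $\|\omega\|_{W^{1,2}}\le C\|\psi\|_{W^{-1,2}}$.*

*(c) For two media, $\|z_{\sigma'}-z_\sigma\|_{W^{1,2}}\le C\|(\sigma'-\sigma)Dz_\sigma\|_2$.*

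*Proof.* For smooth $\sigma$, let $z$ be the invariant density of $L_\sigma$. The Harnack, Hölder and energy estimates [16, Chapter 8] give the bounds in (a).

For smooth $\psi$ with $\int\psi z=0$, the mean-zero solution of $L_\sigma\omega=\psi$ satisfies
$$\int z\,\sigma\nabla\omega\cdot\nabla\omega=-\int z\psi\omega.$$
Thus $\|\omega\|_{W^{1,2}}\le C\|\psi\|_2$. For measurable $\sigma$ and $\psi\in L^2$, mollify both, recenter $\psi$, and take weak limits. This produces $z$ and $\omega$ with the same bounds.

Suppose now that $\int y=0$ and $\operatorname{div}(\sigma Dy)=\operatorname{div}F$. With $\psi=y-\int yz$, we get
$$\|y\|_2^2=\langle L_\sigma\omega,y\rangle=-\int F\cdot\nabla\omega\le C\|F\|_2\|y\|_2.$$
The energy estimate then gives $\|y\|_{W^{1,2}}\le C\|F\|_2$.

The map $y\mapsto\operatorname{div}(\sigma Dy)$ is Fredholm of index zero between the mean-zero subspaces of $W^{1,2}$ and $W^{-1,2}$. It is therefore an isomorphism with inverse bounded by $C$. This proves uniqueness in (a), and (b) by duality. For (c), use
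$$\operatorname{div}\big(\sigma'D(z_{\sigma'}-z_\sigma)\big)=\operatorname{div}\big((\sigma-\sigma')Dz_\sigma\big).\qquad∎$$

Substitution in the stationary equation for $A_H$ shows that, with $h=h_H$ and $z=z_{h^2I}$,

$$\mu_H=\frac{h^2z}{\int h^2z},\qquad R(H)=\frac{\int|\nabla h|^2z}{2\int h^2z}. \tag{6}$$

### A.3 Proof of Theorem 2

For a ball $B$, write $[X]_B=(|B|^{-1}\int_B|X|^4)^{1/4}$.

**Lemma 2.** *Let $K'<K_d$ and let $B$ have radius $\ell$. Suppose that $u$ is smooth and $\operatorname{div}(\sigma\nabla u)=\operatorname{div}F+\psi$ on $2B$, with scalar $\sigma\in[1/K',K']$. Then*

$$[\nabla u]_B\le C(d,K')\Big(\ell^{-1}\sup_{2B}|u|+\sup_{2B}|F|+\ell\sup_{2B}|\psi|\Big).$$

*Proof.* First suppose that $u$ has compact support and $\operatorname{div}(\sigma\nabla u)=\operatorname{div}F$ on $\mathbb R^d$, with $F\in L^4$. Since $\sigma\nabla u-F$ is divergence-free,
$$(1+\sigma)\nabla u-F=(2\Pi-I)\big((1-\sigma)\nabla u+F\big).$$
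We have $|1-\sigma|\le\frac{K'-1}{K'+1}(1+\sigma)$ and $N_d\frac{K'-1}{K'+1}<1$. It follows that

$$\|\nabla u\|_4\le C\|F\|_4. \tag{7}$$

For the local statement, rescale to $\ell=1$, extend $\sigma$ by $1$, and let $M$ be the sum in parentheses. Caccioppoli's inequality gives $\|\nabla u\|_{L^2(\frac32B)}\le CM$. Let $\eta=\zeta^d$, where $\zeta$ is a cutoff equal to $1$ on $B$ and supported in $\frac32B$. Then

$$\operatorname{div}(\sigma\nabla(\eta u))=\operatorname{div}(\eta F+\sigma u\nabla\eta)+\psi_1,\qquad \psi_1=\eta\psi+(\sigma\nabla u-F)\cdot\nabla\eta .$$

By the Hardy–Littlewood–Sobolev inequality and compact support, $\psi_1=\operatorname{div}F_1$ with $\|F_1\|_4\le C\|\psi_1\|_{4d/(d+1)}$. Hölder's inequality gives
$$\|\zeta^{d-1}\nabla u\|_{4d/(d+1)}\le\|\eta\nabla u\|_4^{1-1/d}(CM)^{1/d}.$$
Thus (7) yields $\|\eta\nabla u\|_4\le CM+CM^{1/d}\|\eta\nabla u\|_4^{1-1/d}$, and so $\|\eta\nabla u\|_4\le CM$. ∎

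We now prove the theorem. Constants depend only on $d,K,C_0,H_0$.

**Step 1: the stationary density.** The function $e^{-V^*}$ is a positive solution of $\frac12\Delta\Psi+f\cdot\nabla\Psi=(q-J^*)\Psi$, and $|J^*|\le C_0$. The Harnack and interior gradient estimates give $\|b\|_\infty\le C$.

In case (a), the maximum principle gives $\max h_H/\min h_H\le K$. In case (b), the parabolic Harnack inequality [17] gives $\max h_{H-H_0/2}\le C\min h_H$. The maximum principle and the interior Hölder estimate then bound a Hölder seminorm of $\log h_H$.

Fix $K'\in(K,K_d)$. In both cases, (6) and Lemma 1(a) give $c\le\mu\le C$. They also give a uniform radius $\ell_0\le1$ such that $\max\mu/\min\mu\le K'^2$ on every ball of radius $2\ell_0$. On these balls, Lemma 2 applies to a constant multiple of $\mu$.

**Step 2: the current.** Since $v-f$ is a gradient, we can write $v=\beta+\nabla\chi$ with $\|\beta\|_\infty<\varepsilon$ and $\int\chi=0$. Then $\operatorname{div}(\mu\nabla\chi)=-\operatorname{div}(\mu\beta)$. The energy and De Giorgi–Nash estimates [16, Theorem 8.24] give $\|\chi\|_{C^\nu}\le C\varepsilon$ for a uniform $\nu>0$. Apply Lemma 2 to $\chi$ minus its value at the center of a ball $B$ of radius $\ell\le\ell_0$. This gives

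$$[v]_B\le C\varepsilon\,\ell^{\nu-1}. \tag{8}$$

**Step 3: the transport term.** Let $\psi=Sw$ and $u_t=e^{tS}\psi$. For $t\le\ell_0^2$, cover $\mathbb T$ with bounded overlap by balls $B_i$ of radius $\sqrt t$. Since $c\le\mu\le C$, the heat kernel of $S$ is at most $Ct^{-d/2}e^{-\operatorname{dist}(x,y)^2/(Ct)}$ for $t\le1$ [18]. Jensen's inequality and summation over $i$ give, for every $\varphi$,

$$\sum_i|B_i|\sup_{2B_i}|e^{tS/2}\varphi|^2\le C\|\varphi\|_2^2 .$$

We use this with $\varphi=e^{tS/2}\psi$ and $\varphi=Se^{tS/2}\psi$. By the spectral theorem, these have norms at most $C\|\psi\|_2$ and $Ct^{-1}\|\psi\|_2$. Apply Lemma 2 to $\operatorname{div}(\mu\nabla u_t)=2\mu Su_t$ and use (8):

$$\begin{aligned}\|v\cdot\nabla u_t\|_2^2&\le\sum_i|B_i|\,[v]_{B_i}^2[\nabla u_t]_{B_i}^2\\&\le C\varepsilon^2t^{\nu-1}\sum_i|B_i|\Big(t^{-1}\sup_{2B_i}|u_t|^2+t\sup_{2B_i}|Su_t|^2\Big)\\&\le C\varepsilon^2t^{\nu-2}\|\psi\|_2^2 .\end{aligned}$$

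For $t>\ell_0^2$, apply this estimate at time $\ell_0^2$ to $e^{(t-\ell_0^2)S}\psi$. Since $\psi$ has zero $\mu$-mean, the Poincaré inequality gives $\|v\cdot\nabla u_t\|_2\le C\varepsilon e^{-ct}\|\psi\|_2$.

Finally, $\nabla w=-\int_0^\infty\nabla u_t\,dt$, and $t^{\nu/2-1}$ is integrable at zero. Therefore
$$\|v\cdot\nabla w\|_{L^2(\mu)}\le C\varepsilon\|Sw\|_{L^2(\mu)}.$$
If $C\varepsilon\le1$, then (5) gives $R'(H)\le0$. ∎

### A.4 Layers and Ripples

Below, $\langle\cdot\rangle$ denotes the average over a $2\pi$-periodic variable $y$.

**Lemma 3.** *On an open set $O$, let $\sigma_j(x)=\sigma(x,jk\cdot x)$ be media, where $\sigma(x,y)$ is periodic in $y$ and smooth in $x$ uniformly in $y$. Suppose that $e=k/|k|$ is an eigenvector of $\sigma(x,y)$, with eigenvalue $p(x,y)$. Let $\bar\sigma$ act as $\bar p=\langle1/p\rangle^{-1}$ on $e$ and as $\langle\sigma\rangle$ on $e^\perp$. Let $\Gamma_j$ multiply the $e$-component by $\bar p(x)/p(x,jk\cdot x)$ and fix $e^\perp$.*

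*Suppose that $X_j\rightharpoonup X$ in $L^2(O)$, with $\operatorname{curl}X_j$ and $\operatorname{div}(\sigma_jX_j)$ bounded in $L^2(O)$. Then*
$$\sigma_jX_j\rightharpoonup\bar\sigma X\ \text{ in }L^2(O),\qquad X_j-\Gamma_jX\to0\ \text{ in }L^2_{\rm loc}(O).$$

*Proof.* For a smooth field $\xi$, we have $\Gamma_j\xi\rightharpoonup\xi$ and $\sigma_j\Gamma_j\xi\rightharpoonup\bar\sigma\xi$. Both $\operatorname{curl}(\Gamma_j\xi)$ and $\operatorname{div}(\sigma_j\Gamma_j\xi)$ are locally bounded, because the oscillating factors are differentiated only along $e^\perp$.

The div–curl lemma [15] states that the scalar product of two weakly convergent $L^2$ fields converges in distributions if one has $L^2$-bounded curl and the other $L^2$-bounded divergence. Applied to both sides of $\sigma_jX_j\cdot\Gamma_j\xi=X_j\cdot\sigma_j\Gamma_j\xi$, it identifies the limit of $\sigma_jX_j$. It also gives, in distributions,
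$$\sigma_j(X_j-\Gamma_j\xi)\cdot(X_j-\Gamma_j\xi)\to\bar\sigma(X-\xi)\cdot(X-\xi).$$
Letting $\xi\to X$ in $L^2$ proves the second claim. ∎

For $\sigma=(1+\sqrt s\cos y)^2I$ with $0\le s<1$, the effective medium is

$$\begin{aligned}\Sigma_e(s)&=(1+s/2)(I-e\otimes e)+(1-s)^{3/2}e\otimes e\\&=I+\tfrac s2(I-4e\otimes e)+O(s^2).\end{aligned} \tag{9}$$

Let $\rho$ be measurable and bounded between positive constants. Let $a_0,a_1$ be measurable, with disjoint compact supports and values in $[0,\bar a]$, where $\bar a<1$. Let $k_0,k_1\in\mathbb Z^d\setminus\{0\}$, and set $s_i=a_i^2e^{-|k_i|^2\tau}$. Let $\sigma_\tau$ equal $\rho\,\Sigma_{k_i/|k_i|}(s_i)$ on the support of $a_i$, and $\rho I$ elsewhere. Define

$$\bar R(\tau)=\frac{\sum_i|k_i|^2\int\rho s_i\,z_{\sigma_\tau}}{4\int\rho\,(1+\frac12s_0+\frac12s_1)\,z_{\sigma_\tau}}. \tag{10}$$

**Lemma 4.** *Suppose that $\rho\in[1/K_1,K_1]$ and $\bar R(\tau_*)>\bar R(0)$ for some $\tau_*>0$. Then there are a critic and a horizon $H>0$ with*
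$$\operatorname{osc}(\hat V-V^*)\le\log\Big(K_1\frac{1+\bar a}{1-\bar a}\Big),\qquad R(H)>R(0).$$

*Proof.* Mollifying $\rho,a_0,a_1$ on a small scale preserves their bounds and the disjointness of the supports. By Lemma 1(c) and dominated convergence, it also preserves the strict inequality. We may therefore assume that they are smooth.

For an integer $j$, set
$$\tilde h_H=\sqrt\rho\,\Big(1+\sum_ia_i\,e^{-j^2|k_i|^2H/2}\cos(jk_i\cdot x)\Big),\qquad \hat V=V^*-\log\tilde h_0 .$$
This critic satisfies the error bound.

The function $(\partial_H-A)\tilde h$ is $O(j)$, and its gradient is $O(j^2)$. Fix $\tau$ and put $H=\tau/j^2$. Duhamel's formula and the bound $\|\nabla e^{tA}\varphi\|_\infty\le e^{Ct}\|\nabla\varphi\|_\infty$ give
$$h_H-\tilde h_H=O(1/j),\qquad\nabla(h_H-\tilde h_H)=O(1).$$
Hence, weakly-* in $L^\infty$,
$$h_H^2\rightharpoonup\rho(1+\tfrac12s_0+\tfrac12s_1),\qquad j^{-2}|\nabla h_H|^2\rightharpoonup\tfrac12\rho\sum_i|k_i|^2s_i .$$

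The functions $z_j=z_{\tilde h_H^2I}$ are bounded in $W^{1,2}$, so $\operatorname{curl}Dz_j$ is bounded in $L^2$. Apply Lemma 3 on the complement of each of the two supports. These open sets cover $\mathbb T$, so every weak limit of $z_j$ equals $z_{\sigma_\tau}$. Thus $z_j\to z_{\sigma_\tau}$ in $L^2$, and the same holds for $z_{h_H^2I}$ by Lemma 1(c).

Now (6) gives $j^{-2}R(\tau/j^2)\to\bar R(\tau)$. Use this for $\tau=0$ and $\tau=\tau_*$, and take $j$ large. ∎

### A.5 Proof of Theorem 3

Choose $K_1\in(2,K)$ and $\alpha_0\in(0,1)$ with $K_1(1+\sqrt{\alpha_0})/(1-\sqrt{\alpha_0})<K$. All media below have one ellipticity bound $\Lambda$, determined by these two numbers. Let $e_0$ be a coordinate vector.

Given a closed ball $P$, a medium $\sigma$ and a weight $n\in[1/\Lambda,\Lambda]$, define

$$\Phi(\sigma,n)=\frac{\int_Pz_\sigma}{\int nz_\sigma},\qquad L_\sigma\omega=\mathbf 1_P-\Phi n,\qquad X=Dz_\sigma,\qquad Y=\nabla\omega .$$

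By Lemma 1, $\omega$ exists and $\|X\|_2+\|Y\|_2\le C$.

**Lemma 5.** *There is a ball $P$ with the following property. For every $M$, there are $G>0$ and a pair $(\sigma,n)$ such that:*

- *$(\sigma,n)=(\Sigma_{e_0}(\alpha_0),1+\alpha_0/2)$ on $P$;*
- *$\sigma=nI$ and $n\in[1/K_1,K_1]$ off $P$;*
- *$|X|,|Y|>G$ on a set of volume at least $MG^{-4}$ whose closure is disjoint from $P$.*

*Proof.* **Background.** Start with the prescribed pair on $P$ and $(I,1)$ elsewhere. Since $b$ is not a gradient, $Dz_I\not\equiv0$. By Lemma 1(c), we can fix $P$ so small that $X\not\equiv0$ off $P$.

Off $P$, both fields are smooth, and $\operatorname{div}Y+2b\cdot Y=-\Phi\ne0$. Thus $Y$ vanishes on no open set there. We can therefore find a small open ball $U$ with $\bar U\cap P=\emptyset$, an orthonormal frame $e_1,\dots,e_d$, and $c_0>0$ such that
$$\min(|X\cdot e_1|,|Y\cdot e_1|)>2c_0\quad\text{on }U.$$

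**Materials.** A *material* is a constant pair $(\sigma,n)$ with $\sigma$ diagonal in this frame. A *laminate* of two materials normal to $e_i$ is the material obtained by taking the weighted harmonic mean of their entries $\sigma_{ii}$, and the weighted arithmetic means of the other entries and of $n$.

For $1<g<K_1$, put
$$\theta_1=\frac{K_1-g}{g(K_1-1)},\qquad\theta_2=\frac{K_1-1}{K_1g-1}.$$
Starting from $\mathcal M_0=(I,1)$, define materials recursively:

- $\mathcal M_i'$ is the laminate normal to $e_1$ of $\mathcal M_i$, with fraction $\theta_1$, and $(K_1I,K_1)$.
- $\mathcal M_{i+1}$ is the laminate normal to $e_2$ of $\mathcal M_i'$, with fraction $\theta_2$, and $(I/K_1,1/K_1)$.

By induction, $\sigma_{11}=1$ in $\mathcal M_i$ and $\sigma_{11}=g$ in $\mathcal M_i'$. Moreover,

$$g^4\theta_1\theta_2=\frac{g^3(K_1-g)}{K_1g-1}.$$

At $g=1$, this expression equals $1$ and has derivative $2(K_1-2)/(K_1-1)$. The derivative is positive because $K_1>2$. Fix $g$ with $g^4\theta_1\theta_2>1$.

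Fill $U$ with the laminate normal to $e_1$ of $\mathcal M_N$, with fraction $\theta_0$, and $(I,1)$. This changes the pair by at most $C\theta_0$ in $L^\infty$, uniformly in $N$. By Lemma 1(b,c), it changes $X$ and $Y$ by at most $C\theta_0$ in $L^2$. Fix $\theta_0>0$, independent of $N$, so that both $e_1$-components still exceed $c_0$ in modulus on more than half of $U$.

**Unfolding.** Suppose that the current pair equals a laminate on an open set $O\subset U$, and that its first constituent has fraction $\vartheta$. Replace it on $O$ by alternating layers of its two constituents, with period $2\pi/j$.

The resulting $z_j,\omega_j$ are bounded in $W^{1,2}$, and $n_j\rightharpoonup n$. Both $X_j$ and $Y_j$ satisfy the curl and divergence bounds of Lemma 3. For $Y_j$, this follows from
$$\operatorname{div}(\sigma_jY_j)=\mathbf 1_P-\Phi_jn_j-2b\cdot\sigma_jY_j.$$
The flux convergence in Lemma 3 and uniqueness in Lemma 1 give, in turn, $z_j\rightharpoonup z_\sigma$, $\Phi_j\to\Phi$ and $\omega_j\rightharpoonup\omega$. Therefore $X_j-\Gamma_jX$ and $Y_j-\Gamma_jY$ tend to zero in measure on $O$.

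The first constituent occupies an open set, which asymptotically contains a fraction $\vartheta$ of any fixed measurable subset of $O$. On that set, $\Gamma_j$ multiplies $e_1$-components by $g$ when we unfold $\mathcal M_i'$, and by $1$ in the other cases. Thus, for large $j$, a strict lower bound on both components is multiplied by this factor. A strict lower bound on the volume where it holds is multiplied by $\vartheta$.

Fix such a $j$ and repeat inside the first constituent. After $2N+1$ unfoldings, the medium is scalar off $P$ and has the required form. Both fields exceed $G=c_0g^N$ on a subset of $U$ of volume at least $\frac12|U|\theta_0(\theta_1\theta_2)^N$. Since $g^4\theta_1\theta_2>1$, it suffices to take $N$ large. ∎

Take the pair from Lemma 5. In the rest of the proof, all constants are independent of $M$.

**Step 1: selecting the set $E$.** Split the set in Lemma 5 into pieces on which $|X|\in(2^iG,2^{i+1}G]$ and $|Y|\in(2^lG,2^{l+1}G]$, for $i,l\ge0$. Since $\sum_{i,l}4^{-i-l}<2$, some piece has volume at least $\frac124^{-i-l}MG^{-4}$. Put $G_1=2^iG$ and $G_2=2^lG$.

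For unit vectors $\xi,\zeta$, there is a unit vector $e$ with
$$\xi\cdot\zeta-4(\xi\cdot e)(\zeta\cdot e)=-2-\xi\cdot\zeta\le-1.$$
Indeed, take their bisector, or any $e\perp\xi$ if $\zeta=-\xi$. By compactness, a fixed finite set of directions of integer vectors achieves the bound $-1/2$ for all pairs.

Splitting once more, we find such a direction $e$ and a set $E$ of volume $\theta$ on which

$$G_1<|X|\le2G_1,\qquad G_2<|Y|\le2G_2,\qquad (I-4e\otimes e)X\cdot Y\le-\tfrac12G_1G_2, \tag{11}$$

and for which $(G_1G_2)^2\theta\ge cM$.

**Step 2: the effect of a ripple on $E$.** For $0\le s\le\alpha_0$, let $\sigma^s$ equal $n\Sigma_e(s)$ on $E$ and $\sigma$ elsewhere. Write $z^s=z_{\sigma^s}$ and $\Phi^s=\Phi(\sigma^s,n)$. Test the equation for $\omega$ against $z^s$, and use $\int\sigma^sDz^s\cdot Y=0$. This gives

$$(\Phi^s-\Phi^0)\int nz^s=-\int\sigma Dz^s\cdot Y=\int_E(\sigma^s-\sigma)Dz^s\cdot Y .$$

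By Lemma 1(c), $\|z^s-z^0\|_{W^{1,2}}\le Cs\|X\|_{L^2(E)}$. In particular, $\int nz^s=\int nz^0+O(s)$. Using (9) and (11), we obtain

$$\Phi^s=\Phi^0-sQ+O(s^2G_1G_2\theta),$$

where

$$Q=-\frac{\int_En\,(I-4e\otimes e)X\cdot Y}{2\int nz^0}\ge cG_1G_2\theta .$$

We can therefore fix $\alpha\in(0,\alpha_0]$, independent of $M$, such that

$$\Phi^{\alpha/2}-\Phi^{\alpha}\ge cG_1G_2\theta\ge c\sqrt{M\theta}. \tag{12}$$

**Step 3: choosing the frequencies.** In (10), take $\rho=1$ on $P$ and $\rho=n$ elsewhere. Take $a_0=\sqrt{\alpha_0}\,\mathbf 1_P$ and $a_1=\sqrt\alpha\,\mathbf 1_E$. Choose integer vectors $k_0\parallel e_0$ and $k_1\parallel e$ with
$$\kappa:=|k_1|^2/|k_0|^2\in[\theta^{-1/2},2\theta^{-1/2}].$$

Let $\tau_*=(\log2)/|k_1|^2$. For $0\le\tau\le\tau_*$, put $s=\alpha e^{-|k_1|^2\tau}$, which decreases from $\alpha$ to $\alpha/2$.

On $P$, we have $s_0=\alpha_0+O(1/\kappa)$. Hence $\sigma_\tau-\sigma^s=O(1/\kappa)$, and Lemma 1(c) gives $\|z_{\sigma_\tau}-z^s\|_2=O(1/\kappa)$. The ripple on $E$ contributes $O(\kappa\theta|k_0|^2)$ to the numerator of (10) and $O(\theta)$ to its denominator. Consequently,

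$$\frac{4\bar R(\tau)}{\alpha_0|k_0|^2}=\Phi^s+O(\kappa^{-1}+\kappa\theta)=\Phi^s+O(\sqrt\theta).$$

Combining this with (12) gives

$$\frac{4\big(\bar R(\tau_*)-\bar R(0)\big)}{\alpha_0|k_0|^2}\ge(c\sqrt M-C)\sqrt\theta ,$$

which is positive for large $M$.

Lemma 4 now provides a smooth critic with error oscillation below $\log K$, and a horizon $H_2>0$ with $R(H_2)>R(0)$. By continuity, $R(H_2)>R(H_1)$ for all sufficiently small $H_1>0$. ∎
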